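# Quadrics or Universal Dynamics: A Dichotomy for Adaptive Laws with Analytic Mirror Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when mirror descent adaptation can be incrementally stable under model error. We consider a scalar residual, freely varying regressors, at least three weights, and a real-analytic Legendre mirror map with positive definite Hessian. If the graph of the mirror map lies in a quadric, all Bregman projections onto hyperplanes are nonexpansive in one explicit Riemannian metric. Otherwise, every analytic, residual-reducing mirror descent law is dynamically universal: under suitable periodic, persistently exciting data with arbitrarily small model error, its period map approximates any orientation-preserving diffeomorphism of a hyperplane section of the weight space. For the usual constant-gain laws, only quadratic mirror maps escape universality. The constructed periods may be long and the excitation weak. As an application, an elastic net fault estimator with sufficiently small leakage can have any finite number of stable diagnoses on one data stream, or can switch chaotically between two diagnoses.

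## 1. Introduction

An on-board fault estimator should eventually report what the measurements imply, whatever its initial weights were. A learned fault model is never exact, so this property is needed even when no weight vector fits the data. The gradient law has it: the difference between two solutions obeys a linear equation that does not involve the model error, and it decays under persistent excitation. Contraction theory (Lohmiller and Slotine, 1998) is the standard tool for extending such guarantees to nonlinear systems.

Mirror descent replaces the Euclidean geometry of the gradient law by that of a convex potential. It has been used to keep inertial estimates physically consistent (Lee et al., 2018), to regularize adaptation (Boffi and Slotine, 2021), and to reduce dependence on dimension (Boveiri and Mohajerin Esfahani, 2026). Taheri et al. (2026) combine a contraction-based observer with an elastic net potential that encodes the geometry of fault channels. Their stability statement bounds the distance to ideal weights. It leaves open whether the adapted weights themselves contract, and which potentials would allow this.

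Two lines of work come closest to that question. Wensing and Slotine (2020) relate contraction of a natural gradient flow in its own metric to geodesic convexity, which leaves other metrics open. Vansover-Hager et al. (2026) construct convex problems on which mirror descent with particular nonquadratic regularizers amplifies initial perturbations exponentially. We instead classify all analytic potentials, using only least-squares data, and we determine how complicated the resulting dynamics can be.

Arbitrary dynamics are known to arise for replicator learning in games (Andrade et al., 2021) and for controlled neural differential equations (Agrachev and Sarychev, 2022; Cheng et al., 2025). Here the available motions are much more restricted, since every update reduces a linear residual. Our proof uses Lie saturation (Jurdjevic, 1997), the grading of transitive Lie algebras (Singer and Sternberg, 1965), and a central polynomial of Razmyslov (1994).

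For analytic Legendre potentials with positive definite Hessian and at least three weights, we prove the following.

1. Bregman projections onto hyperplanes are nonexpansive in a common metric if and only if the graph of the potential lies in a quadric. Besides Euclidean geometry, this class contains spherical and hyperbolic geometry.
2. For every other potential, and every analytic step-size rule that reduces the residual, data arbitrarily close to one exact measurement can impose arbitrary orientation-preserving dynamics on a hyperplane of weights. With a constant gain, this holds for every nonquadratic potential.
3. For the elastic net law with small leakage, suitable periodic and persistently exciting data produce multiple stable diagnoses or chaos.

## 2. Problem Formulation

### 2.1 Notation and Preliminaries

Convergence in $C^\infty_{\rm loc}$ means uniform convergence of all derivatives on compact sets. The flow of a vector field $X$ is $\exp(tX)$, and $(\operatorname{ad}X)Y=[X,Y]$. The standard basis vectors are $\mathbf e_i$. The following assumption holds throughout.

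**Assumption 1.** The set $\Omega\subset\mathbb R^q$ is open and convex, and $q\ge3$. The mirror map $\psi:\Omega\to\mathbb R$ is real analytic, $\nabla^2\psi\succ0$, and $\|\nabla\psi\|\to\infty$ at every boundary point of $\Omega$.

We write
$$d=q-1,\qquad z=\nabla\psi(\theta),\qquad g=\nabla^2\psi,\qquad \Gamma=g^{-1},\qquad C=\nabla^3\psi .$$
The map $\nabla\psi$ is an analytic diffeomorphism onto an open convex set (Rockafellar, 1970, Theorem 26.5).

Let $H=\{\theta:\phi^\top\theta=y\}$ meet $\Omega$. Each $\theta\in\Omega$ has a unique Bregman projection $\Pi_H\theta\in H\cap\Omega$, characterized by $\nabla\psi(\Pi_H\theta)-\nabla\psi(\theta)\in\mathbb R\phi$ (Bauschke and Borwein, 1997). It is analytic in $(\theta,\phi,y)$ by the implicit function theorem, and it does not depend on the choice of affine coordinates. We also set
$$k=\phi^\top\Gamma\phi,\qquad w=1/k,\qquad n=w\,\Gamma\phi .$$

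Affine coordinates $\theta=(x,h)\in\mathbb R^d\times\mathbb R$ are *adapted* to $H$ if $H=\{h=0\}$. In such coordinates we split $z=(\eta,u)$ in the same way. The pair $(\eta,h)$ is an analytic chart on $\Omega$, the mixed chart of Amari and Nagaoka (2000). For fixed $\eta$, the values of $h$ form an interval containing zero, and $\Pi_H(\eta,h)=(\eta,0)$.

### 2.2 System Model

The measurement and the residual are
$$y=\phi^\top\theta^*+\varepsilon,\qquad r=y-\phi^\top\theta, \tag{1}$$
where $\phi$ is the feature vector, $\theta^*$ is the ideal weight, and $\varepsilon$ is the model error. When the state estimate is exact, the sensor-fault law of Taheri et al. (2026) has the form
$$\dot\theta=\gamma\,\Gamma(\theta)\phi\,r-\sigma\theta,\qquad \gamma>0. \tag{2}$$
We take the leakage $\sigma$ to be zero until Section 5. A *datum* is a pair $(\phi,y)$ with $0<\|\phi\|^2<2$ whose hyperplane meets $\Omega$.

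**Definition 1 (Mirror Descent Law).** A mirror descent law is a family of maps $T_{\phi,y}:\Omega\to\Omega$, jointly analytic in the estimate and the datum, with two properties:

- each map adds a multiple of $\phi$ to $z$;
- it changes the residual from $r$ to $(1-\lambda)r$, where $\lambda(\theta,\phi,y)\in(0,2)$ is analytic.

There are three principal examples.

- The *constant-gain flow* holds the datum in (2) for unit time. Since $\dot r=-\gamma kr$, one has $\lambda=1-e^{-\gamma k}$ on $H$.
- The *constant-step law* is $z^+=z+\gamma\phi r$. Whenever it is used we assume $g\succeq\gamma I$, which gives $\nabla\psi(\Omega)=\mathbb R^q$ and $0<\lambda<2$. On $H$, one has $\lambda=\gamma k$.
- The *projection law* $T_{\phi,y}=\Pi_H$ (Bregman, 1967) has $\lambda=1$.

**Lemma 1.** For every mirror descent law and every datum, $T_{\phi,y}^N\to\Pi_H$ in $C^\infty_{\rm loc}(\Omega)$.

*Proof.* In the mixed chart, the step is $(\eta,h)\mapsto(\eta,(1-\lambda)h)$, so $|h|$ decreases. An orbit stays in the compact interval spanned by zero, its initial value, and its first value of the opposite sign, if there is one. On that interval $\max|1-\lambda|<1$, and hence $h\to0$.

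Near the limit, the step extends holomorphically to an invariant polydisc on which $\sup|1-\lambda|<1$. The iterates converge uniformly there, and Cauchy's estimates give convergence of their derivatives. A neighborhood of the initial point enters this polydisc after finitely many steps. ∎

### 2.3 Problem Statement

A periodic data stream is *persistently exciting* if its regressors span $\mathbb R^q$. Its *period map* is the composition of the steps in one period. We ask which mirror maps force period maps to be nonexpansive. The opposite extreme is the following.

**Definition 2 (Universality).** A law is *universal* if the following holds for every $\theta^*\in\Omega$, unit vector $\phi_0$, and $\delta>0$. Put $H=\theta^*+\phi_0^\perp$ and $M=H\cap\Omega$. For every orientation-preserving smooth diffeomorphism $F$ of $M$, there is a sequence of periodic, persistently exciting streams satisfying
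$$\|\phi-\phi_0\|<\delta,\qquad |y-\phi^\top\theta^*|<\delta \tag{3}$$
whose period maps converge to $F\circ\Pi_H$ in $C^\infty_{\rm loc}(\Omega)$.

The dimension $q-1$ cannot be raised to $q$ for the constant-gain flow. Its divergence in the coordinates $z$ is $-\gamma k<0$, so it always contracts volume.

## 3. Quadric Mirror Maps and Nonexpansive Projections

We first identify the exceptional potentials and then show that their projections are nonexpansive.

### 3.1 A Differential Characterization

**Definition 3 (Quadric Mirror Map).** The map $\psi$ is *quadric* if its graph lies in a quadric hypersurface of $\mathbb R^{q+1}$. Equivalently, $\frac\kappa2\psi^2+\ell\psi$ is a polynomial of degree at most two for some constant $\kappa$ and affine function $\ell$, not both zero.

For such a map, put $s=\kappa\psi+\ell$. Differentiating three times along any line gives
$$s\psi'''+3s'\psi''=0,\qquad\text{and hence}\qquad (s^3\psi'')'=0. \tag{4}$$
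If $s$ vanished at one point, it would therefore vanish identically. This is impossible because $\psi$ is not affine. We choose the sign so that $s>0$.

For $p\in H\cap\Omega$, let $\nu$ be a $g$-unit vector that is $g$-orthogonal to $H$ at $p$. On vectors tangent to $H$, define
$$B_{p,H}(v,v')=3C(v,v',\nu)-C(\nu,\nu,\nu)\,g(v,v'). \tag{5}$$
Part (a) below is a form of the Maschke–Pick–Berwald theorem (Nomizu and Sasaki, 1994).

**Lemma 2.** Let $\mathcal U$ be a nonempty open set of hyperplanes meeting $\Omega$.

(a) If $B_{p,H}=0$ for all $H\in\mathcal U$ and $p\in H\cap\Omega$, then $\psi$ is quadric.

(b) If $k$ is constant on $H\cap\Omega$ for every $H\in\mathcal U$, then $\psi$ is a quadratic polynomial.

*Proof.* Each hypothesis is an analytic identity on an open set of pairs consisting of a point and a normal direction. It therefore holds for all such pairs.

(a) Fix $p$ and let $\nu(t)$ traverse a great circle of the $g$-unit sphere at unit speed. The function $c=C(\nu,\nu,\nu)$ satisfies
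$$c''=6C(\nu',\nu',\nu)-3c=-c.$$
Thus $C(v,v,v)/g(v,v)$ is linear on every two-dimensional subspace, and hence linear. Writing it as $3\beta(v)$ gives
$$\psi_{ijk}=\beta_i\psi_{jk}+\beta_j\psi_{ik}+\beta_k\psi_{ij}.$$

Differentiate in $\theta_l$ and put $A_{il}=\partial_l\beta_i-\beta_i\beta_l$. Up to terms symmetric in all four indices, the result is
$$\psi_{ijkl}\equiv A_{il}\psi_{jk}+A_{jl}\psi_{ik}+A_{kl}\psi_{ij}.$$
The right side must therefore be symmetric. For $g$-orthonormal $v,v'$, evaluating it on $(v,v,v,v')$ and $(v,v,v',v)$ gives $3A(v,v')=A(v',v)$. Exchanging the two vectors shows that $A(v,v')=0$, so $A$ is a scalar multiple of $g$.

In particular, $\beta$ is closed. Write $\beta=-ds/s$ with $s>0$. Then $A=-\nabla^2s/s$, so $\nabla^2s=\kappa g$ for some function $\kappa$. Symmetry of third derivatives gives $(\partial_l\kappa)\psi_{ij}=(\partial_j\kappa)\psi_{il}$, which forces $\kappa$ to be constant. Hence $s=\kappa\psi+\ell$ with $\ell$ affine. Along every line,
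$$\big(\tfrac\kappa2\psi^2+\ell\psi\big)'''=s\psi'''+3s'\psi''=0,$$
so $\psi$ is quadric.

(b) For $v$ tangent to $H$, one has $dk(v)=-C(v,\Gamma\phi,\Gamma\phi)$. Thus $C(v,\nu,\nu)=0$ whenever $g(v,\nu)=0$. The function $C(\nu,\nu,\nu)$ is then constant on the $g$-unit sphere. It is also odd, so $C=0$. ∎

### 3.2 An Invariant Metric

**Theorem 1 (Nonexpansive Projections).** Let $\psi$ be quadric and put $\tilde g=g/s$. For every hyperplane $H$ meeting $\Omega$, with normal $\phi$, and every vector $v$ at $\theta\in\Omega$,
$$\|D\Pi_H(\theta)v\|_{\tilde g}^2=\|v\|_{\tilde g}^2-\frac{(\phi^\top v)^2}{s(\theta)k(\theta)}. \tag{6}$$
Consequently, under any data stream, the $\tilde g$-distance between two solutions of the projection law never increases.

*Proof.* Use adapted coordinates with $\phi=\mathbf e_q$, and let $G$ be the upper left $d\times d$ block of $g$. Write $v=v_0+(\phi^\top v)n$, where $v_0$ is parallel to $H$. We have $g(v_0,n)=0$, $g(n,n)=w$, and $\xi:=d\eta(v)=Gv_0$. Therefore
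$$g(v,v)=\xi^\top G^{-1}\xi+w(\phi^\top v)^2 .$$

In the mixed chart, $\partial_h=n$. Keeping $\eta$ and $\xi$ fixed and using the polarized form of (4), we obtain
$$\partial_h(\xi^\top G^{-1}\xi)=-C(v_0,v_0,n)=\frac{\partial_hs}{s}\,\xi^\top G^{-1}\xi .$$
Thus $\xi^\top G^{-1}\xi/s$ does not depend on $h$. Its value at $h=0$ is the left side of (6). The distance statement follows by integrating along curves. ∎

**Remark 1.** For $\psi=\sqrt{1+\|\theta\|^2}$, the metric $\tilde g$ is the round metric of a hemisphere in gnomonic coordinates. For $\psi=-\sqrt{1-\|\theta\|^2}$, it is the Klein metric of hyperbolic space.

## 4. Universality of Mirror Descent Adaptation

Fix a hyperplane $H$ meeting $\Omega$, put $M=H\cap\Omega$, and fix an open neighborhood $\mathcal N$ of a datum for $H$ with unit regressor. We compute a few motions on $M$ that data in $\mathcal N$ can produce. We then show that these motions generate all others.

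### 4.1 Attainable Vector Fields

A *word* is a finite composition of steps of the law and Bregman projections, all with data in $\mathcal N$, that ends with $\Pi_H$. It maps $M$ into $M$. Lemma 1 will allow us to remove the projections at the end.

**Definition 4 (Attainable Field).** A smooth field $X$ on $M$ is *attainable* if, for every real $t$ and every compact set $K$ in the domain of $\exp(tX)$, there is a sequence of words such that:

(a) the words converge to $\exp(tX)$, with all derivatives, near $K$;

(b) the distance from the intermediate estimates started at $\theta\in K$ to the integral arc from $\theta$ to $\exp(tX)\theta$ tends uniformly to zero.

We denote the set of attainable fields by $L$.

**Lemma 3.** Suppose that, for both signs, there are maps $P_\rho=\mathrm{id}\pm\rho X+o(\rho)$ in $C^\infty_{\rm loc}$ as $\rho\downarrow0$. Suppose also that, on each compact set and for small $\rho$, the map $P_\rho$ is a limit of words along which the estimate moves by $o(1)$ as $\rho\downarrow0$. Then $X\in L$. Moreover, $L$ is a Lie algebra and is closed in $C^\infty_{\rm loc}$.

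*Proof.* Apply the convergence theorem for consistent one-step methods to $\pm X$ and its variational equations. It gives $(P_{t/N})^N\to\exp(\pm tX)$ with all derivatives, and the partial products follow the integral arcs. For fixed $N$, the product is a limit of words. Hence $X\in L$.

For $X,Y\in L$, apply this criterion to $\exp(\rho X)\exp(\rho Y)$ and to the commutator of the two flows with times $\sqrt\rho$, together with their inverses. This gives $X+Y\in L$ and $[X,Y]\in L$. Scalar multiples correspond to rescaling time. Closedness follows from continuous dependence of flows on fields. ∎

### 4.2 Fields Produced by Nearby Data

Use adapted coordinates and the chart $\eta$ on $M$, with coordinate fields $\partial_1,\dots,\partial_d$.

**Lemma 4.** The analytic fields
$$E_i=w\,\partial_i,\qquad R_{ij}=w(x_i\partial_j-x_j\partial_i),\qquad S=(3n_1+x_1\chi)R_{12} \tag{7}$$
are attainable, where $\phi=\mathbf e_q$ and $\chi=k\,C(n,n,n)$.

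*Proof.* Write nearby hyperplanes as $h=\alpha_0+\alpha^\top x$, with normal $\phi=(-\alpha,1)$. On each of them use the chart
$$\zeta=\nabla_x\big[\psi(x,\alpha_0+\alpha^\top x)\big]=\eta+\alpha u ,$$
which equals $\eta$ on $M$. Regard $u$ as a function of $(\alpha_0,\alpha,\zeta)$, and let $\partial_i$ denote $\partial/\partial\zeta_i$.

Projection onto the hyperplane $(\alpha_0',\alpha')$ adds a multiple of $(-\alpha',1)$ to $z$. It preserves $\eta+\alpha'u$, and so
$$\zeta'=\zeta+(\alpha'-\alpha)u .$$
This is exactly an Euler step for the fields
$$V_0=\partial_{\alpha_0},\qquad V_i=\partial_{\alpha_i}+u\,\partial_i .$$
Their short-time flows are therefore limits of compositions of projections.

Commutators and double commutators of these flows return $(\alpha_0,\alpha)$ to zero. Their leading terms are the corresponding brackets, and their inverses give the opposite signs. By Lemma 3, brackets of length two and three, restricted to $M$, are attainable.

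It remains to compute them. Since $z=(\zeta-\alpha u,u)$, we have $V_iz=(V_iu)\phi$ for $i\ge0$. Differentiating the constraint $\phi^\top\theta=\alpha_0$ gives, for $i\ge1$,
$$V_0u=w,\qquad V_iu=wx_i,\qquad \partial_iu=-n_i,\qquad V_i\theta=x_in .$$
Hence $[V_0,V_i]=E_i$ and $[V_i,V_j]=R_{ij}$.

Next, $V_1k=-2kn_1-x_1k^2C(n,n,n)$, so $V_1w=w(2n_1+x_1\chi)$. Also $R_{12}u=w(x_2n_1-x_1n_2)$. Therefore
$$[V_1,R_{12}]=V_1(wx_1)\,\partial_2-\big(V_1(wx_2)+R_{12}u\big)\partial_1=(3n_1+x_1\chi)R_{12}.\qquad∎$$

A law other than the projection law can produce further fields. For the next lemma, choose orthonormal adapted coordinates in which the datum for $H$ is $(\mathbf e_q,0)$, and write $\lambda$ for the function $\lambda(\cdot,\mathbf e_q,0)$ on $M$.

**Lemma 5.** The fields $\lambda E_i$ and $\lambda^2E_i$ are attainable.

*Proof.* Starting on $M$, use the datum $(\mathbf e_q,\rho)$, then the datum $(\mathbf e_q\mp\rho^2\mathbf e_i,0)$, and then apply $\Pi_H$. For each of the first two updates, use either a step of the law or a projection. Accordingly, put $\lambda_1,\lambda_2\in\{\lambda,1\}$.

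The first update leaves $\eta$ unchanged and gives $h=\rho\lambda_1+O(\rho^2)$. The second has residual $-\rho\lambda_1+O(\rho^2)$. It therefore adds $-\rho\lambda_1\lambda_2w+O(\rho^2)$ times its regressor to $z$. The last projection preserves $\eta$. The word is thus
$$\eta\mapsto\eta\pm\rho^3\lambda_1\lambda_2w\,\mathbf e_i+O(\rho^4),$$
and Lemma 3 applies. ∎

### 4.3 A Density Criterion

The fields above are finite in number, while universality requires approximation on every compact set. The link is that iterated brackets can multiply a field by a function. The next lemma is due to Razmyslov (1994). We include a proof by his method of alternation.

**Lemma 6.** For each $d\ge2$, there is a multilinear noncommutative polynomial $P$ with the following property. For all smooth fields $X_1,\dots,X_N$ on an open subset of $\mathbb R^d$, the operator $P(\operatorname{ad}X_1,\dots,\operatorname{ad}X_N)$ is multiplication by a function $c(X_1,\dots,X_N)$. This function is not always zero.

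*Proof.* Put $m=d^2+2d$. Call a multilinear polynomial *balanced* if its variables split into groups of size $m$ and it is alternating in each group. Polynomials are always evaluated on adjoint operators.

*Step 1: balanced polynomials act pointwise.* Give a monomial field of degree $j$ the weight $j-1$, so that weights add under brackets. There are $d$ monomial fields of weight $-1$ and $d^2$ of weight $0$. Any $m$ distinct monomial fields therefore have nonnegative total weight.

Evaluate a balanced polynomial on monomial fields and apply it to a monomial field $Y$. The result vanishes at the origin unless $Y$ is constant. By multilinearity and translation, a balanced polynomial always acts on $Y$ through a matrix-valued function.

*Step 2: some balanced polynomial acts nontrivially.* The projective vector fields on $\mathbb R^d$ form a copy of $\mathfrak{sl}_{d+1}(\mathbb R)$, which has dimension $m$. By multilinearity and complexification, it suffices to find a balanced polynomial that is nonzero on $\mathfrak u=\mathfrak{su}(d+1)$. Give $\mathfrak u$ the inner product $\langle u,v\rangle=-\operatorname{tr}(\operatorname{ad}u\operatorname{ad}v)$, for which all adjoint operators are skew.

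For a basis $a_1,\dots,a_m$ of $\mathfrak u$, consider
$$\sum_{\pi}\operatorname{sgn}(\pi)\,A_0(\operatorname{ad}a_{\pi(1)})A_1\cdots(\operatorname{ad}a_{\pi(m)})A_m .$$
The matrices $\operatorname{ad}a_i$ are linearly independent. Suitable matrix units $A_j$ make this sum a matrix unit times a nonzero $m\times m$ minor of their entries. By Burnside's theorem, products of adjoint operators span $\operatorname{End}\mathfrak u$. Hence some multilinear polynomial $f(a;b_1,\dots,b_l)$, alternating in the group $a$, is nonzero on $\mathfrak u$.

Reversing its monomials and adjusting the sign gives a polynomial $f^\dagger$ that represents the transpose. Summing each $b_j$ over an orthonormal basis, we obtain
$$\sum_b f(a;b)f^\dagger(a';b)\ne0\qquad\text{when }a'=a. \tag{8}$$

We now replace each summation by two alternating groups. If a polynomial $\Phi$ is alternating in $a$, then on $\mathfrak u$
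$$\sum_i\Phi(a_1,\dots,[u,[v,a_i]],\dots,a_m;\dots)=-\langle u,v\rangle\,\Phi(a;\dots).$$
The left side is again a multilinear polynomial, and it retains all previous alternations. Consequently,
$$\langle u_2,v_2\rangle\cdots\langle u_m,v_m\rangle\,\Phi(a;u_1,v_1,\dots)$$
agrees on $\mathfrak u$ with a polynomial. Alternate that polynomial in the $u_i$ and in the $v_i$, and evaluate both groups at the same orthonormal basis. The result is $(m-1)!\sum_b\Phi(a;b,b,\dots)$. Doing this once for each $b_j$ turns (8) into a value of a balanced polynomial, up to a nonzero factor.

*Step 3: scalar values.* The matrices obtained at the origin from balanced polynomials span a nonzero algebra that is invariant under conjugation by $GL_d$. This algebra is therefore either the scalars or the full matrix algebra. In the first case, translation invariance completes the proof.

In the second case, use a multilinear polynomial whose values on $d\times d$ matrices are scalar and not all zero (Formanek, 1972; Razmyslov, 1994). Substituting suitable balanced polynomials in disjoint variables into it gives $P$. ∎

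A homogeneous polynomial field is *radial* if it has the form $f(\xi)\xi$.

**Proposition 1.** Suppose that $L$ contains an analytic field whose Taylor expansion at some $p\in M$, in $\xi=\eta-\eta(p)$, begins with a quadratic field $Q$. Suppose that $\operatorname{div}Q\ne0$, that $Q$ is not radial, and that some directional derivative of $Q$ is a linear field of rank one. Then every smooth field on $M$ is attainable.

*Proof.* Let $L^\omega$ be the Lie algebra of analytic fields in $L$. It contains the frame $E_i$. For each $p'\in M$, it also contains
$$R^{p'}_{ij}=R_{ij}-x_i(p')E_j+x_j(p')E_i .$$
The only common zero of these fields is $p'$, since $d\ge2$. Their linear parts at $p'$ span the orthogonal algebra of the inner product $G(p')^{-1}$, with $G$ as in Theorem 1.

*Step 1: all jets at $p$ occur.* Let $\mathfrak g_j$ consist of the degree-$j$ terms of fields in $L^\omega$ with no lower-order terms at $p$. Then $[\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j-1}$, and $\mathfrak g_0$ contains all constant fields. Thus $\mathfrak g_1$ contains $\mathfrak{so}(d)$ and a matrix of rank one.

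A rank-one matrix is not a scalar plus a skew matrix, so its trace-free symmetric part is nonzero. The trace-free symmetric matrices form a nontrivial irreducible $\mathfrak{so}(d)$-module. Hence $\mathfrak g_1\supset\mathfrak{sl}_d$.

For $j\ge2$, Pieri's rule splits the homogeneous fields of degree $j$ into two nonisomorphic irreducible $\mathfrak{sl}_d$-modules: the divergence-free fields and the radial fields. A field in neither summand generates both. The field $Q$ therefore shows that $\mathfrak g_2$ is full. If $\mathfrak g_j$ is full and $j\ge2$, then
$$[\xi_1^2\partial_2,\ \xi_2^j\partial_2]=j\,\xi_1^2\xi_2^{j-1}\partial_2$$
shows that $\mathfrak g_{j+1}$ is full. Every finite jet at $p$ is thus the jet of a field in $L^\omega$.

*Step 2: multipliers.* Let $\mathcal O$ be the unital algebra of analytic functions $f$ with $fL^\omega\subset L^\omega$. It is invariant under $L^\omega$, because
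$$(Xf)Y=[X,fY]-f[X,Y].$$
By Lemma 6, it contains $c(X_1,\dots,X_N)$ for all $X_i\in L^\omega$.

Choose smooth fields on $\mathbb R^d$ for which $c$ is nonzero. Cutting off one of them makes $c$ nonconstant. After an affine change of variables, $dc(p)$ is any prescribed nonzero covector. This covector depends only on finite jets of the fields, so Step 1 shows that the differentials of $\mathcal O$ span the cotangent space at $p$.

*Step 3: coordinates at every point.* Let $\mathcal J$ be the span of the $d\times d$ determinants $\det(X_if_j)$, with $X_i\in L^\omega$ and $f_j\in\mathcal O$. The Leibniz rule shows that $\mathcal J$ is invariant under $L^\omega$. If all its elements vanished at one point, all their iterated derivatives along the frame $E_i$ would vanish there. By analyticity they would vanish on $M$, contrary to Step 2. Hence the differentials of $\mathcal O$ span every cotangent space.

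*Step 4: separation of points.* Suppose that all functions in $\mathcal O$ agree at $p_1\ne p_2$. Choose $R=R^{p_1}_{ij}$ with $R(p_2)\ne0$. For every $f\in\mathcal O$, the function $Rf\in\mathcal O$ vanishes at $p_1$, and therefore at $p_2$. This contradicts Step 3.

By Nachbin's theorem (1949), a unital algebra of smooth functions that separates points and whose differentials span every cotangent space is dense in $C^\infty_{\rm loc}$. The fields $\sum_if_iE_i$ with $f_i\in\mathcal O$ are therefore dense. They belong to $L$, which is closed. ∎

### 4.4 The Dichotomy

The preceding results combine into the main theorem.

**Theorem 2 (Universality).** Let Assumption 1 hold.

(a) If $\psi$ is not quadric, every mirror descent law is universal.

(b) If $\psi$ is not a quadratic polynomial, the constant-gain flow and the constant-step law are universal.

(c) If $\psi$ is a quadratic polynomial, every period map of these two laws under persistently exciting data is a strict contraction in the metric $g$.

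*Proof.* Fix $\theta^*$, $\phi_0$, and $\delta$. After decreasing $\delta$ if necessary, let $\mathcal N$ be the set (3). We first show that all smooth fields on $M$ are attainable.

*Nondegenerate hyperplanes in (a).* Suppose that $B_{p,H}\ne0$ for some $p\in M$. Choose adapted coordinates in which $p=0$, $g(p)=I$, and $\mathbf e_1$ is an eigenvector of $B_{p,H}$ with eigenvalue $b\ne0$. On $M$ we then have $\xi=x+O(\|x\|^2)$ and
$$n_1=-C(x,\mathbf e_1,\mathbf e_q)+O(\|x\|^2),\qquad \chi(p)=C(\mathbf e_q,\mathbf e_q,\mathbf e_q).$$
Thus $3n_1+x_1\chi=-b\,\xi_1+O(\|\xi\|^2)$. The field $S$ in (7) begins with a nonzero multiple of
$$Q=\xi_1^2\partial_2-\xi_1\xi_2\partial_1 .$$
This field is not radial, its divergence is $-\xi_2$, and its derivative in $\xi_2$ has rank one. Proposition 1 applies.

*Nondegenerate hyperplanes in (b).* Suppose that $k$ is not constant on $M$. Since $\lambda$ equals $1-e^{-\gamma k}$ or $\gamma k$, there is a point $p$ with $d\lambda(p)\ne0$. Choose $i$ with $E_i\lambda(p)\ne0$. By Lemmas 4 and 5,
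$$(\lambda-\lambda(p))^2E_i\in L .$$
In suitable linear coordinates, its leading term is a nonzero multiple of $\xi_1^2\partial_1$. Proposition 1 applies again.

*Arbitrary hyperplanes.* By Lemma 2, in either case $H$ is a limit of nondegenerate hyperplanes $H'$ whose data lie in $\mathcal N$. Let $X$ be a compactly supported field on $M$. Write $H'$ as a graph over $H$, and let $X'$ be the field on $H'\cap\Omega$ with the same expression in $x$. It is attainable at $H'$. As $H'\to H$,
$$\Pi_H\circ\exp(tX')\circ\Pi_{H'}\to\exp(tX),$$
and the integral arcs converge as well. Hence $X\in L$. Since $L$ is closed, it contains every smooth field.

*From fields to period maps.* The convex set $M$ is diffeomorphic to $\mathbb R^d$, so every orientation-preserving diffeomorphism $F$ of $M$ is smoothly isotopic to the identity (Milnor, 1965, Section 6). Freezing the generating field on short time intervals approximates $F$ by finite compositions of flows. Therefore $F$ is a $C^\infty_{\rm loc}$ limit of words.

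Precede each word by $\Pi_H$, by projections onto $q$ hyperplanes through $\theta^*$ with independent normals tending to $\phi_0$, and by $\Pi_H$ again. The resulting maps converge to $F\circ\Pi_H$, and their regressors span $\mathbb R^q$. Finally, use Lemma 1 to replace each projection by sufficiently many steps of the law, and repeat the resulting data periodically. A diagonal choice proves (a) and (b).

*Part (c).* Here $\lambda$ does not depend on $\theta$, and the difference $v$ of two solutions satisfies $v^+=v-\lambda(\phi^\top v)n$. Hence
$$\|v^+\|_g^2=\|v\|_g^2-\lambda(2-\lambda)(\phi^\top v)^2/k .$$
If the norm is preserved for a full period, then $v$ never changes and is orthogonal to every regressor, so $v=0$. Compactness of the unit sphere gives a contraction factor below one. ∎

**Corollary 1.** Under Assumption 1, the following are equivalent:

(i) $\psi$ is quadric;

(ii) all Bregman projections onto hyperplanes meeting $\Omega$ are nonexpansive for one distance that induces the topology of $\Omega$;

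(iii) some mirror descent law for $\psi$ is not universal.

*Proof.* Theorem 1 gives (i)⇒(ii), and Theorem 2(a) gives (iii)⇒(i).

Assume (ii). The basin of an attracting fixed point of a nonexpansive map is both open and closed, so it is all of $\Omega$. A period map of the projection law thus has at most one such point. A universal law has period maps with two, obtained by approximating $F\circ\Pi_H$ in $C^1$ for a diffeomorphism $F$ with two hyperbolic sinks. Hence the projection law is not universal. ∎

## 5. Case Study: Elastic Net Fault Estimation

Split the weights into fault channels $\theta^{(j)}$. The potential of Taheri et al. (2026) is
$$\psi_{\rm EN}(\theta)=\sum_j\Big(\frac{b_j}{2}\|\theta^{(j)}\|^2+a\sqrt{\|\theta^{(j)}\|^2+c}\Big),\qquad a,b_j,c>0 .$$
It satisfies Assumption 1 on $\mathbb R^q$ when $q\ge3$.

It is not quadric. Otherwise, strong convexity and (4) would make $s$ bounded on every line. Since $s$ is convex or concave, it would be constant, and (4) would make $\psi_{\rm EN}$ quadratic.

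For a single channel, each of the two terms of $\psi_{\rm EN}$ is quadric and has nonexpansive projections. Their sum is universal under every step-size rule in Definition 1.

**Corollary 2 (Multiple and Chaotic Diagnoses).** Consider (2) with $\psi=\psi_{\rm EN}$ and $q\ge3$. Fix $\theta^*$, a unit vector $\phi_0$, tolerances $\delta,\rho>0$, and distinct points $\theta_1,\dots,\theta_N\in\theta^*+\phi_0^\perp$ with $N\ge2$. For each statement below, there are a periodic, persistently exciting stream satisfying (3) and a number $\sigma_0>0$ such that the statement holds for all $0\le\sigma\le\sigma_0$.

(a) For every $j$, there is a locally exponentially stable periodic solution that stays within $\rho$ of $\theta_j$ at all times.

(b) For every sequence $j_0,j_1,\ldots\in\{1,2\}$, some solution lies within $\rho$ of $\theta_{j_m}$ after $m$ periods, for all $m\ge0$.

*Proof.* First take $\sigma=0$.

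(a) Choose a compactly supported field $X$ on $M$ that equals $\theta_j-\theta$ near each $\theta_j$. The map $\exp(X)\circ\Pi_H$ fixes $\theta_j$, with eigenvalues $e^{-1}$ and $0$. Sufficiently close period maps have exponentially attracting fixed points tending to $\theta_j$.

Build these period maps from the words in Definition 4. The integral arc at $\theta_j$ is a single point, so the intermediate estimates stay near $\theta_j$. While one datum is held, the dual variable moves along the segment toward its projection. The whole periodic solution therefore stays near $\theta_j$.

(b) Let $F$ be a Smale horseshoe with one expanding direction and two disjoint boxes. Conjugate it by a diffeomorphism of $M$ so that the boxes lie within $\rho/2$ of $\theta_1$ and $\theta_2$, and thicken them slightly in $h$.

Let $P$ be a period map sufficiently close to $F\circ\Pi_H$. Every path crossing either box in the expanding direction has two subpaths whose images under $P$ cross the two boxes. Iterating gives nested nonempty compact sets for any prescribed sequence of boxes. A point in their intersection has that itinerary.

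Both arguments are stable under small $C^1$ perturbations of the solution map over one period on a compact set. They therefore remain valid for small $\sigma$. ∎

For example, suppose that the plant is healthy, so that $\theta^*=0$, and that several channels with at least two weights each act on the same residual. Choose one target equal to zero, and one nonzero target orthogonal to $\phi_0$ in each channel. On a single data stream, the estimator then settles near the healthy diagnosis or near a fault in any one channel, depending only on its initial weights.

**Remark 2 (Scope).** These conclusions are compatible with ultimate boundedness. They give no bound on the period and no lower bound on the excitation level, and they require the features to vary freely near $\phi_0$. They need not apply to a particular trained network. On such data the gradient law may also be inaccurate, but it has a unique steady response.

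**Remark 3 (Leakage).** Replacing $(\phi,y)(t)$ by $A(\phi,y)(A^2t)$ and rescaling time changes $\sigma$ to $\sigma/A^2$. Both behaviors in Corollary 2 therefore occur for every fixed leakage if large regressors are allowed, with the model error small relative to $\|\phi\|$. In contrast, the standard regularized law $\dot\theta=\gamma\phi r-\sigma\nabla\psi_{\rm EN}(\theta)$ has a symmetric Jacobian bounded above by $-\sigma(\min_jb_j)I$. For $\sigma>0$, it contracts under all data.

## 6. Conclusion

We classified analytic Legendre mirror maps with positive definite Hessian in at least three dimensions by their behavior on inexact linear measurements. Quadric maps have projections that are nonexpansive in an explicit metric. For all other maps, every analytic, residual-reducing mirror descent law can approximate arbitrary orientation-preserving dynamics on a hyperplane section, and at constant gain only quadratic maps avoid this. A contraction guarantee for a nonquadratic constant-gain fault estimator must therefore use more than persistent excitation and a fixed small bound on the model error, such as quantitative information about the excitation, the features, or the leakage.
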